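# HOW LONG ADAPTIVE IMPORTANCE SAMPLING TAKES TO OUTGROW A NARROW START

Claude

*Autonomous unpublished manuscript*

## Abstract

The pooled Adaptive Importance Sampling (AIS) scheme of Oh and Berger is studied in dimension $p$, with a $t_\nu$ importance function, a fixed stage size, and an initial scale that is too small by a factor $\varepsilon\to0$. Put $L=\log(1/\varepsilon)$ and $\alpha=2(\nu+p+2)/\{(\nu+p)(p+2)-2\}$. Suppose that the target is continuous and positive at the initial location. The number of stages needed to leave a small fixed ball about that location is then asymptotically a constant times $L$ if $p(\nu+p)<6$, a constant times $L\log L$ if $p(\nu+p)=6$, and $L^{1/\alpha}$ times a positive $\alpha$-stable variable if $p(\nu+p)>6$. If the target is also bounded above and away from zero on a compact convex support, the time to reach and keep a given accuracy for the first two moments and a bounded integrand is at most polynomial in $L$. It has the same order as the escape time when $p=1$ or $\nu\ge p+3$. Without pooling, and with a large enough fixed stage size, the ball is left in $O_P(L)$ stages.

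## 1 Introduction

### 1.1 Adaptive Importance Sampling

Consider the computation of

$$E\varphi=\frac{\int\varphi(\theta)f(\theta)\,d\theta}{\int f(\theta)\,d\theta},\qquad\theta\in R^p,$$

where $f$ is an unnormalized density. Basic Importance Sampling (BIS) draws from a fixed density and averages $\varphi$ with weights equal to $f$ divided by that density. Kloek and van Dijk (1978) proposed refitting the density to the latest weighted sample.

The AIS scheme of Oh and Berger (1989, 1992) refits it to the *pooled* weighted sample from all stages. The stages can then have a fixed, moderate size. In their examples the importance function is a multivariate $t$ density matched to the estimated mean and covariance matrix.

### 1.2 The Initial Importance Function

Oh and Berger allow the initial estimate to be rough. They also remark that early stages may contaminate the pooled sums and might be discarded. We ask what a rough start costs: if the initial scale is much too small, how many stages does AIS need to repair it? Such a start can arise when the scale is taken from the Hessian at a sharp mode.

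Existing limit theory concerns the period after the repair. Oh and Berger assume uniformly bounded weights. Portier and Delyon (2018) prove asymptotic optimality over a compact parameter set. Marin, Pudlo and Sedki (2019) use growing stages, and Delyon and Portier (2021) use a defensive mixture. For a fixed importance function, the cost of a mismatch is described by Chatterjee and Diaconis (2018). Degeneration of the adapted covariance matrix is well known in simulations; see El-Laham, Elvira and Bugallo (2018).

The closest earlier work is Vihola (2011), on the adaptive Metropolis algorithm. He finds the growth rate of the expected covariance on a flat target and proposes it as a description of a narrow start. We borrow both the flat target and his use of rotation invariance. The mechanism found here is different, because it is driven by the importance weights. We know of no earlier determination of the order or limit law of this transient period for AIS.

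### 1.3 Preview of Results

Section 2 describes the algorithm, defines an escape time and a recovery time, and compares AIS with the unpooled scheme. Section 3.2 gives the basic estimates.

Theorem 3.1 in section 3.3 gives the limit law of the escape time for every target that is continuous and positive at the initial location. There is a transition at $p(\nu+p)=6$, for every fixed stage size. Theorem 3.2 in section 3.4 treats the recovery time for targets that are also bounded above and below on a compact convex support. Section 4 lists what remains open.

## 2 AIS from a Narrow Start

### 2.1 Algorithm

Fix $\nu>0$, an adjustment factor $c_0>0$, and stage sizes $n_1\ge p+1$ and $b\ge1$. Put $m=\nu+p$, and let $g$ be the density proportional to $(1+|z|^2/(c_0\nu))^{-m/2}$. The importance functions are

$$g_{\mu,\Sigma}(\theta)=|\Sigma|^{-1/2}g(\Sigma^{-1/2}(\theta-\mu)).$$

**Stage 0.** Choose $\hat\theta\in R^p$ and a positive definite matrix $\Lambda$.

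**Stage 1.** Take $n_1$ independent draws from $g_{\hat\theta,\varepsilon^2\Lambda}$.

**Stage $k\ge2$.** Take $b$ independent draws from $g_{\mu_{k-1},\Sigma_{k-1}}$.

Each draw receives the weight $w$ equal to $f$ divided by the density from which it came. After stage $k$, with sums over all draws so far,

$$W_k=\sum w,\qquad\mu_k=\frac{\sum w\theta}{W_k},\qquad\Sigma_k=\frac{\sum w(\theta-\mu_k)(\theta-\mu_k)'}{W_k},\qquad\hat E^{(k)}\varphi=\frac{\sum w\varphi(\theta)}{W_k}.$$

No stopping rule is applied, and only $\varepsilon$ varies. Under our assumptions $\Sigma_1$ is nonsingular with probability tending to one, so the contrary event can be ignored.

### 2.2 Escape and Recovery Times

The *escape time* $\tau_\varepsilon$ is the first stage containing a draw with $|\theta-\hat\theta|>\delta$, where $\delta>0$ is small and fixed. Before that stage AIS has seen nothing outside this ball.

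Let $\mu_f,\Sigma_f$ be the mean and covariance matrix of the target, and fix $0<\xi<\|\Sigma_f\|$. The *recovery time* $T_\varepsilon$ is the supremum of the stages $k$ at which

$$|\hat E^{(k)}\varphi-E\varphi|+|\mu_k-\mu_f|+\|\Sigma_k-\Sigma_f\|>\xi.$$

Since $\|\Sigma_k\|\le\delta^2$ before escape, $T_\varepsilon\ge\tau_\varepsilon-1$ when $\delta$ is small.

Define

$$\gamma=\frac{m(p+2)}2-1,\qquad\kappa=\frac\nu\gamma,\qquad\beta=\frac\nu{m+2},\qquad\alpha=\frac\kappa\beta=\frac{m+2}\gamma.\tag{1}$$

Thus $1/\alpha=1+(pm-6)/(2m+4)$. Put $L=\log(1/\varepsilon)$. Let $H_a(L)$ equal $L$, $L\log L$ or $L^{1/a}$ according as $a>1$, $a=1$ or $a<1$.

### 2.3 The Effect of a Large Weight

This section is a heuristic guide to the proofs. While the importance function is narrow, $f$ looks constant, and the relevant quantity is

$$\rho=W|\Sigma|^{-1/2}.$$

Suppose that $\rho$ is of order one and that a draw lands at a large standardized distance $Z$. Its weight is about $Z^m$ times all the previous weight. The mean jumps to this draw, the covariance matrix shrinks, and $\rho$ rises to about $Z^\gamma$.

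Because the weight stays in the pooled sums, a later draw changes $\Sigma$ appreciably only if its standardized distance is at least of order $\rho^{1/(m+2)}$. Such a draw takes about $\rho^\beta$ stages to appear. The resulting delay $Z^{\gamma\beta}$ has tail index $\alpha$. A number of rounds proportional to $L$ is needed, so for $\alpha<1$ the longest delays dominate. This resembles the trap model of Bouchaud (1992), except that AIS creates its own traps.

### 2.4 Comparison with Other Schemes

In BIS a draw leaves the ball with probability of order $\varepsilon^\nu$, so escape takes of order $\varepsilon^{-\nu}$ draws. In Kloek and van Dijk's scheme, $\mu_k$ and $\Sigma_k$ are computed from stage $k$ alone, and a large weight is forgotten at once.

**Proposition 2.1** *Let $f$ be continuous and positive at $\hat\theta$, and let $\delta$ be sufficiently small. There is $b_0=b_0(p,\nu,c_0)$ such that the unpooled scheme with fixed stage size $b\ge b_0$ has $\tau_\varepsilon=O_P(L)$.*

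**Proof.** Given in the appendix. □

For $pm\ge6$ and $b\ge b_0$, pooling therefore makes escape slower by an unbounded factor.

### 2.5 Examples

The first example of Oh and Berger (1989) has $p=2$ and $\nu=1$. It lies exactly on the critical line $pm=6$. If its initial scale is multiplied by $\varepsilon$, then $\tau_\varepsilon/(L\log L)$ tends to a constant.

Their second example has $p=3$ and $\nu=7$, so $\alpha=1/2$. Here $\tau_\varepsilon/L^2$ converges in law to a constant divided by a $\chi_1^2$ variable. If the posterior is restricted to a box about $\hat\theta$, Theorem 3.2 shows that the recovery time also has order $L^2$.

## 3 Limit Theorems

### 3.1 Notations and Assumptions

**Assumption I:** $f$ is continuous at $\hat\theta$, and $f(\hat\theta)>0$.

**Assumption II:** $f$ vanishes outside a closed convex set $K$ with nonempty interior, and $0<\inf_Kf\le\sup_Kf<\infty$.

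**Assumption III:** $K$ is compact and $\varphi$ is bounded.

Assumption II is in force in the rest of this section and in section 3.2. It allows $K=R^p$, for which the algorithm still makes sense. The letters $c,C$ denote positive constants that do not depend on $\varepsilon$ or on the state. We write $\asymp$ for equality up to such constants, and $\langle z\rangle=(1+|z|^2)^{1/2}$.

A *state* $(W,\mu,\Sigma)$ consists of the mass, mean and nonsingular covariance matrix of a finite measure on $K$. The matrices

$$M=\sum w\,(1,\theta')'(1,\theta'),\qquad Q=W\Sigma$$

are nondecreasing in time. For $Q$ this follows from $e'Qe=\min_a\sum w(e'\theta-a)^2$. Also

$$\rho^2=W^{p+3}/|M|=W^{p+2}/|Q|.\tag{2}$$

Write the draws of one stage as $\theta_i=\mu+\Sigma^{1/2}z_i$, and mark updated quantities by $+$. Put

$$a_i=\frac{w_i}W=\frac{f(\theta_i)}{\rho g(z_i)},\qquad A=\sum a_i,\qquad S=\sum a_i\langle z_i\rangle^2,\qquad x_i=(1,z_i')'.$$

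By (2),

$$\rho^+=\rho\,(1+A)^{(p+3)/2}\Delta^{-1/2},\qquad 1+S\le\Delta:=\Big|I+\sum a_ix_ix_i'\Big|\le\prod(1+a_i\langle z_i\rangle^2).\tag{3}$$

Let $Z$ be the largest $\langle z_i\rangle$ with $\theta_i\in K$, or zero if there is none. Then $A\asymp Z^m/\rho$ and $S\asymp Z^{m+2}/\rho$. If $\rho^+>2\rho$, then $A\ge c$, and (3) gives

$$\rho^+\le C\rho^{-p/2}Z^\gamma\quad\text{on }\{\rho^+>2\rho\}.\tag{4}$$

If $Z>0$, then $\Sigma^+\le Z^2\Sigma$ and $W^+\ge cZ^m|\Sigma|^{1/2}$, so $\rho^+\ge c$. The same argument applies to stage 1. We therefore consider only states with $\rho\ge\rho_{\min}$, a positive constant.

Let $\mathcal K=\Sigma^{-1/2}(K-\mu)$ and $\mathcal K_u=\{z\in\mathcal K:|z|\le u\}$. Let $V(u)$ be the volume of $\mathcal K_u$, and put $\ell=\sup_{\mathcal K}|z|\ge1$. Define

$$r=\min\{\ell,\max(1,\rho^{1/(m+2)})\},\qquad R=r^2V(r)/\rho.$$

The quantity $R$ measures the rate at which the state changes.

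Finally, $\beta-\kappa p/2<\kappa$, since $\kappa(1+p/2)>\nu/m>\beta$. Fix $q<q'$ in the interval $(\max(0,\beta-\kappa p/2),\kappa)$, taking $q>\beta$ if $\alpha>1$. Put $\beta'=(m-1)/(m+2)$.

### 3.2 Excursions

**Lemma 3.1** *For every state:*

*(i) $\mathcal K_1$ contains a ball of radius $c$.*

*(ii) For $0<u\le v<\infty$, $V(v)\le(v/u)^pV(u)$. If also $v\le\ell$, then $V(v)\ge c(v/u)V(u)$.*

*(iii) For fixed $0\le a<\nu$, $\int_{\mathcal K\cap\{\langle z\rangle\ge u\}}\langle z\rangle^{a-m}dz\le Cu^{a-m}V(u)$.*

**Proof.** There is a random vector $X$ in $\mathcal K$ with mean zero and covariance $I$. Given a unit vector $e$, choose its sign so that $E(e'X)_+^2\ge1/2$. The point

$$y=E[X(1+(e'X)_+)]\,/\,E[1+(e'X)_+]$$

belongs to $\mathcal K$. By the Cauchy–Schwarz inequality, $|y|\le1$ and $e'y\ge1/4$. As $0\in\mathcal K$, the set $\mathcal K_1$ has width at least $1/4$ in every direction. By John's theorem, a convex body contains an ellipsoid whose $p$-fold dilate contains the body. This gives (i).

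The first part of (ii) follows from $(u/v)\mathcal K_v\subset\mathcal K_u$. For the second, take $y\in\mathcal K$ with $|y|=v$. The sets $\frac12\mathcal K_u+(ju/v)y$, for integers $0\le j\le v/(2u)$, lie in $\mathcal K_v$ and have disjoint interiors.

For (iii), sum over the shells $2^ju\le\langle z\rangle<2^{j+1}u$ and use (ii). □

It follows that $c/\rho\le R\le C$, and that

$$1/R\le CW\ \text{ if }r=\ell,\qquad 1/R\asymp r^m/V(r)\le C\rho^{\beta'}\ \text{ if }r<\ell.\tag{5}$$

If $K=R^p$, then $R\asymp\rho^{-\beta}$.

**Lemma 3.2** *Fix $0<s<\nu/m$. For one stage from any state:*

*(i) $E\min(S,1)\ge cR$.*

*(ii) $E\min(A,A^s)\le Cr^{-2\nu/m}R$.*

*(iii) $P(\rho^+>u)\le Cu^{-\kappa}\rho^qR$ for $u\ge2\rho$.*

**Proof.** By Lemma 3.1(ii), the set $\mathcal K_r\setminus\mathcal K_{cr}$ has volume at least $V(r)/2$ when $c$ is small. A draw falls in it with probability at least $cr^{-m}V(r)$, and then $\min(S,1)\ge cr^{m+2}/\rho$. This proves (i).

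For (ii), split the integral over a draw at radius $r_1=\max(1,\rho^{1/m})$. Both parts are at most $CV(r_1)/\rho$, the outer one by Lemma 3.1(iii). Moreover $V(r_1)\le r^{2p/m}V(r)$. This is immediate if $r=\ell$, and otherwise follows from $r_1=r^{(m+2)/m}$. Since $2p/m-2=-2\nu/m$, we obtain (ii).

By (4), the event in (iii) requires

$$Z\ge r_u:=c(u\rho^{p/2})^{1/\gamma}\ge c\rho^{1/(m+2)}.$$

As $Z\le\sqrt2\,\ell$, the event is impossible unless $r\asymp\rho^{1/(m+2)}$. In that case its probability is at most

$$Cr_u^{-m}V(r_u)\le Cr_u^{-\nu}r^{-p}V(r)\le Cu^{-\kappa}\rho^{\beta-\kappa p/2}R.\qquad\square$$

Choose a large constant $r_*$, and then any $\rho_*\ge r_*^{m+2}$. Unless stated otherwise, constants may from now on depend on $\rho_*$. Call a state

- *regular* if $\rho\le\rho_*$;
- *active* if $\rho>\rho_*$ and $\ell\ge r_*$;
- *terminal* if $\rho>\rho_*$ and $\ell<r_*$.

Start from a regular or active state, indexed by $0$. Let $D$ be the first $k\ge1$ at which the state is not active. The stages up to $D$ form an *excursion*. For $y\ge2$, let $J$ be the first $k\ge1$ with $\rho_k>\max(y,2\rho_{k-1})$, and put $I_\zeta(y)=\int_1^yu^{\zeta-\kappa-1}du$.

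To control the boundary of $K$, let $B$ be the unit ball and define the concave function

$$\mathrm{dep}(\theta)=\sup\{u\ge0:\theta+u\Sigma_0^{1/2}B\subset K\},\qquad\theta\in K.$$

Put

$$t_k=W_k/W_0,\qquad d_k=\min\{1,\max(\mathrm{dep}(\mu_k),t_k^{-1/2})\},\qquad\Psi_k=t_k^{s_1}d_k^{-s_2}\rho_k^{s_3}.$$

Here $s_1,s_2,s_3>0$ are fixed before $r_*$, with $s_2<1$ and $s:=s_1+s_3(1+p/2)<\nu/m$.

**Lemma 3.3** *If $r_*$ is large enough, the following hold.*

*(i) $D<\infty$ almost surely, and $E\sum_{k<D}\rho_k^qR_k\le C\rho_0^q$. Uniformly over regular starts, $E[\rho_k^q;D>k]\to0$ as $k\to\infty$.*

*(ii) $P(J\le D)\le C\rho_0^qy^{-\kappa}$. For $\zeta\in\{\beta,2\beta,q+\beta,\beta'\}$,*

$$E\sum_{k<D\wedge J}\rho_k^\zeta R_k\le C\rho_0^\zeta+C\rho_0^qI_\zeta(y).$$

*(iii) For regular starts, $P(\max_{k\le D}\Psi_k>v)\le C/v$ and $E\sum_{k<D}\Psi_kR_k\le C$. In particular, $P(t_D>v)\le Cv^{-s_1}$.*

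**Proof.** Let $\zeta$ be $q$, $q'$, or an exponent listed in (ii). On $\{A\le1\}$, (3) gives

$$(\rho^+/\rho)^\zeta\le1+CA-c\min(S,1).$$

On $\{A>1,\ \rho^+\le2\rho\}$ the ratio is at most $2^\zeta$. By Lemma 3.2(i) and (ii), active states therefore satisfy

$$E[(\rho^+)^\zeta;\rho^+\le2\rho]\le\rho^\zeta(1-cR).\tag{6}$$

For $\zeta=q,q'$, Lemma 3.2(iii) bounds the omitted part by $C\rho^{\zeta+q-\kappa}R$. Since $q<\kappa$, we get $E(\rho^+)^\zeta\le\rho^\zeta(1-cR)$ at active states. At regular states this expectation is bounded.

Summation gives the bound on the sum in (i), and also $E\rho_{k\wedge D}^{q'}\le C\rho_0^{q'}$. The maximal inequality for nonnegative supermartingales gives $P(\max_{k\le D}\rho_k>u)\le C\rho_0^qu^{-q}$. Off this event, $D\le Cu\sum_{k<D}\rho_k^qR_k$. So $D$ is finite, and is tight over regular starts. Hölder's inequality completes (i).

The first bound in (ii) follows from (i) and Lemma 3.2(iii). The latter also gives

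$$E[(\rho^+)^\zeta;2\rho<\rho^+\le y]\le CI_\zeta(y)\rho^qR.$$

Add this to (6), sum up to $D\wedge J$, and use (i). This proves (ii).

For (iii), concavity gives $d^+\ge d/(1+A)$. Hence $\Psi^+/\Psi\le1+CA-c\min(S,1)$ on $\{A\le1\}$.

On $\{A>1\}$, let $i$ maximize $a_i$. Then $a_i>1/b$ and $\mathrm{dep}(\mu^+)\ge\mathrm{dep}(\theta_i)/(2b)$. Also $\rho^+/\rho\le(1+A)^{1+p/2}$, by (3) and $S\ge A$. Thus

$$\Psi^+/\Psi\le Ca_i^s\{1+(d/\mathrm{dep}(\theta_i))^{s_2}\}.\tag{7}$$

Regard dep as a function of $z$. Since $\Sigma\ge\Sigma_0/t$, Lemma 3.1(i) shows that

$$\max_{\mathcal K_1}\mathrm{dep}\ge cd.\tag{8}$$

A nonnegative concave function on a convex body is below $v$ times its maximum on a fraction at most $1-(1-v)^p\le pv$ of the volume. Consequently

$$\int_{\mathcal K_u}(d/\mathrm{dep})^{s_2}dz\le CV(u),\qquad u\ge1.$$

The shell argument for Lemma 3.2(ii) now applies to (7) and gives $E[\Psi^+/\Psi;A>1]\le Cr^{-2\nu/m}R$. Hence $E\Psi^+\le\Psi(1-cR)$ at active states, while $E\Psi_1\le C$ from a regular start. This proves (iii). □

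### 3.3 The Escape Time

In Lemmas 3.4–3.7, $K=R^p$ and $\omega:=\sup|f-1|\le1/2$. There are no terminal states, and constants are uniform in $f$. When $f\equiv1$, (3) shows that $\rho_k$ is itself a Markov chain, which we call the *flat chain*.

Fix a unit vector $e$. At each stage rotate the standardized draws so that their first coordinate corresponds to the direction of $\Sigma^{1/2}e$; compare Vihola (2011, Lemma 15). They remain independent with density $g$. Both $\rho^+$ and $e'\Sigma^+e/e'\Sigma e$ are then continuous functions of $\rho$, the $z_i$, and the values $f(\theta_i)$. Put

$$G=\tfrac12\log(e'\Sigma_De/e'\Sigma_0e).$$

In the flat chain $P(\rho_k=\rho_*)=0$ for $k\ge1$, because $\rho^+$ is a nonconstant analytic function of the draws. Using the same draws for all processes, we obtain the following continuity property.

**(C)** If $\omega\to0$ and $\rho_0\to\rho$, then each $\rho_k$, and also $(D,\rho_D,G)$, converges almost surely to its counterpart in the flat chain started at $\rho$.

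**Lemma 3.4** *If $\alpha\le1$, then from any start*

$$P(D>x)\le C(\rho_0^{2\beta}x^{-2}+\rho_0^qx^{-\alpha}).$$

**Proof.** Take $y=x^{1/\beta}$. We may assume $y\ge\max(2,\rho_0)$, since otherwise the bound is trivial. Write $D'=D\wedge J$. Lemma 3.3(ii) gives $P(J\le D)\le C\rho_0^qx^{-\alpha}$ and $ED'\le C\rho_0^\beta+C\rho_0^qI_\beta(y)$. By the Markov property and the same lemma,

$$\begin{aligned}E(D')^2&\le CE\sum_{k<D'}\{\rho_k^\beta+\rho_k^qI_\beta(y)\}\\&\le C\{\rho_0^{2\beta}+\rho_0^qy^{2\beta-\kappa}\}+CI_\beta(y)\{\rho_0^{q+\beta}+\rho_0^qy^{q+\beta-\kappa}\}.\end{aligned}$$

The second term is at most a constant times the first. For $\alpha<1$, use $I_\beta(y)\le Cy^{\beta-\kappa}$. For $\alpha=1$, use $I_\beta(y)=\log y$ together with

$$\log y\le C\{\rho_0^{\beta-q}+(y/\rho_0)^\beta\},\qquad\log y\le Cy^{\beta-q}.$$

Markov's inequality finishes the proof. □

The next lemma is a self-similar scaling limit of the kind studied for nonincreasing chains by Haas and Miermont (2011). We prove it directly.

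**Lemma 3.5** *Let $\alpha\le1$. As $\rho_0\to\infty$ and $\omega\to0$, $D/\rho_0^\beta$ converges in law to a variable $Y>0$ with $EY^\alpha<\infty$.*

**Proof.** Put $y=\rho_0$ and $X_k=\rho_k/y$. For stage $k$, define

$$v_k=\sum_i\langle z_i\rangle^2/g(z_i),\qquad v_k''=\sum_i1/g(z_i),$$

and let $v_k'$ be $v_k$ without its largest term. We have $P(v_k>u)\sim c_1u^{-\beta}$ for some $c_1>0$, with $\beta<1$. The tails of $v_k'$ and $v_k''$ are $o(u^{-\beta})$. Hence the variables

$$E_k=(\omega v_k+v_k'+v_k'')/y$$

have sum $o_P(1)$ over $O(y^\beta)$ stages.

Let $\phi(u,v)=u(1+v/u)^{-1/2}$. Direct calculation gives

$$0\le\partial\phi/\partial u\le1,\qquad0\le u-\phi(u,v)\le v/2.\tag{9}$$

Fix $0<\eta<1$. While $\eta\le X_{k-1}\le2$ and $E_k\le1$, (3) gives

$$X_k=\phi(X_{k-1},v_k/y)+O_\eta(E_k).$$

By (9), the errors may be dropped until the first passage below $\eta$.

The points $(k/y^\beta,v_k/y)$ converge to a Poisson process with intensity $c_1\beta v^{-1-\beta}dt\,dv$. By (9), deleting the points with small $v$ changes the recursion by at most half the sum of their values. That sum is uniformly small in probability, since $\beta<1$. The rescaled error-free recursion therefore converges to a nonincreasing process, obtained by applying $\phi$ at the Poisson points. Its passage times below $\eta$ converge in law for all but countably many $\eta$.

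Let $Y$ be the increasing limit of the limiting passage times as $\eta\downarrow0$. By (9), $Y>0$. By Lemma 3.4, the time remaining after passage below $\eta$ exceeds $uy^\beta$ with probability at most $C\eta^{2\beta}u^{-2}+o(1)$. Thus $D/y^\beta\Rightarrow Y$. The same lemma gives $P(Y>u)\le Cu^{-2}$. □

**Lemma 3.6** *Let $\alpha\le1$. There is a positive continuous function $h$ on $[\rho_{\min},\rho_*]$ such that*

$$x^\alpha P(D>x)-h(\rho_0)\to0$$

*as $x\to\infty$ and $\omega\to0$, uniformly over regular starts.*

**Proof.** Work along sequences with $\rho_0\to\rho$. Put $y=x^{1/\beta}$, so that $x^\alpha=y^\kappa$. Fix an integer $n$. By (4), $P(\rho_n>u)\le C_nu^{-\kappa}$. We first show that

$$y^\kappa P(\rho_n>uy,\ D>n)\to h_n(\rho)u^{-\kappa},\qquad u>0,\tag{10}$$

with $h_n$ positive and nondecreasing in $n$.

By (4), the event requires a draw of length at least $c_{n,u}y^{1/\gamma}$ among the first $nb$. The chance of two such draws is $O(y^{-2\kappa})$. Suppose that draw $i$ of stage $k$ has length $\lambda y^{1/\gamma}$. Hold its direction and all the other draws fixed.

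Let $N=I+\sum_{j\ne i}a_jx_jx_j'$ at that stage. Then $\Delta=|N|(1+a_ix_i'N^{-1}x_i)$. By (3) and (C),

$$\rho_k/y\to\psi_{ki}\lambda^\gamma,\qquad\rho_n/\rho_k\to1.$$

Here $\psi_{ki}$ is positive, is bounded by (4), and does not depend on $\lambda$ or $n$. Multiplied by $y^\kappa$, the law of $\lambda$ converges in total variation, away from zero, to a multiple of $\lambda^{-\nu-1}d\lambda$. Bounded convergence gives (10), with $h_n$ a fixed multiple of

$$\sum_{k\le n}\sum_iE[\psi_{ki}^\kappa;D\ge k],$$

computed in the flat chain.

Now condition on the state at stage $n$. By (10) and Lemma 3.5,

$$x^\alpha P(D>x,\ \rho_n>\eta y)\to h_n(\rho)\int_\eta^\infty P(u^\beta Y>1)\,\kappa u^{-\kappa-1}du.$$

As $\eta\downarrow0$, the right side tends to $h_n(\rho)EY^\alpha$. By Lemma 3.4, for large $x$,

$$x^\alpha P(D>x,\ \rho_n\le\eta y)\le C_n\eta^{2\beta-\kappa}+CE[\rho_n^q;D>n].$$

Let $x\to\infty$, then $\eta\to0$, and then $n\to\infty$, using Lemma 3.3(i). The limit is $h(\rho)=EY^\alpha\lim_nh_n(\rho)$, which is finite by Lemma 3.4. Convergence holds along every such sequence, including those with $\omega=0$. This implies both continuity of $h$ and uniformity. □

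For successive excursions, let $\rho_{(j)},\Sigma_{(j)}$ be the values at the end of the $j$th, and let $D_j,G_j$ be its values of $D,G$.

**Lemma 3.7** *Let $F_j$ be $G_j$, or $h(\rho_{(j-1)})$ if $\alpha\le1$, or $D_j$ if $\alpha>1$. There are a constant $\bar F>0$ and a function $\epsilon_0(\omega)\to0$ as $\omega\to0$ such that, for every $\eta>0$,*

$$P\Big(\max_{j\le N}\Big|\sum_{i\le j}F_i-j\bar F\Big|>(\epsilon_0(\omega)+\eta)N\Big)\to0\qquad(N\to\infty),$$

*uniformly in $f$, $e$ and the regular start. The constant $\bar F$ does not depend on $e$.*

**Proof.** Let $\Pi$ be the transition kernel of $\rho_{(j)}$ in the flat chain. By (C), it preserves continuity.

We check Doeblin's condition. Keep $z_2,\dots,z_b$ in the unit ball and fix the direction of $z_1$. As a function of $|z_1|$, $\rho^+$ is uniformly bounded at $1$, tends uniformly to infinity, and is uniformly Lipschitz on compact intervals. So the law of $\rho^+$ dominates a fixed multiple of Lebesgue measure on a fixed interval above $\rho_*$. Completing the excursion from there gives a common minorant for $\Pi$. Thus $\Pi$ is uniformly ergodic, with an invariant law $\pi$.

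The variables $F_j$ are uniformly integrable given the past. For $D_j$, Lemma 3.3(i) and $q>\beta$ give

$$E[D-k;D>k]\le CE[\rho_k^q;D>k]\to0.$$

For $G_j$, monotonicity of $Q$ and (2) give

$$Q_0\le Q_D\le(|Q_D|/|Q_0|)\,Q_0\le Ct_D^{p+2}Q_0.\tag{11}$$

Hence $|G|\le C(1+\log t_D)$, and Lemma 3.3(iii) applies.

By (C), the conditional mean of $F_j$ therefore differs from a continuous function $F(\rho_{(j-1)})$ by an amount that tends uniformly to zero with $\omega$. Put $\bar F=\int F\,d\pi$ and $\hat F=\sum_{n\ge0}(\Pi^nF-\bar F)$, which is continuous. Again by (C), the conditional mean of

$$F_j-\bar F+\hat F(\rho_{(j)})-\hat F(\rho_{(j-1)})$$

tends uniformly to zero with $\omega$. The weak law for uniformly integrable martingale differences, with Doob's inequality, gives the stated bound.

Positivity needs proof only for $G$, whose constant we call $\chi$. Start the flat chain with $\Sigma_0=I$ and $\rho_0\sim\pi$. Hadamard's inequality and stationarity give

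$$p\chi\ge\tfrac12E\log|\Sigma_D|=E\log t_D+E\log(\rho_0/\rho_D)=E\log t_D>0.\qquad\square$$

**Theorem 3.1** *Suppose only that assumption I holds. There is a constant $c_*\in(0,\infty)$, depending only on $p,\nu,c_0,b$, such that for every sufficiently small $\delta$, as $\varepsilon\to0$:*

*a) if $p(\nu+p)<6$, then $\tau_\varepsilon/L\to c_*$ in probability;*

*b) if $p(\nu+p)=6$, then $\tau_\varepsilon/(L\log L)\to c_*$ in probability;*

*c) if $p(\nu+p)>6$, then $\tau_\varepsilon/L^{1/\alpha}\Rightarrow c_*S_\alpha$, where $E\exp(-\lambda S_\alpha)=\exp(-\lambda^\alpha)$ for $\lambda\ge0$.*

**Proof.** Given in the appendix. □

### 3.4 The Recovery Time

For $p\ge2$, escape need not end the transient period. The importance function may be wide in one direction and still very narrow in others. The next theorem bounds the whole period.

**Theorem 3.2** *Suppose that assumptions I–III hold, and let $\varepsilon\to0$.*

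*a) For all $p$ and $\nu$, $T_\varepsilon=O_P(H_{\alpha'}(L))$, where $\alpha'=\alpha\nu/(\nu+p-1)$.*

*b) If $\nu\ge p+3$, then both $T_\varepsilon/H_\alpha(L)$ and its reciprocal are bounded in probability.*

*c) If $p=1$, then the conclusions of Theorem 3.1 hold for $T_\varepsilon$, with the same constant $c_*$.*

**Proof.** Given in the appendix. □

## 4 Conclusions and Generalizations

Adaptation reduces the escape time from a narrow start from a power of $1/\varepsilon$ to a power of $\log(1/\varepsilon)$. Pooling determines which power occurs. When $p(\nu+p)>6$, the escape time stays random in the limit, and its limit law has infinite mean. A larger fixed stage size can change the constant but not the exponent. Together with Proposition 2.1, this supports the suggestion of Oh and Berger to discard the early stages.

The results are asymptotic, and $c_*$ has not been evaluated. For $p\ge2$ we have not found a limit law for $T_\varepsilon$, and for $p\ge2$, $\nu<p+3$ its upper and lower bounds do not match. For targets with unbounded support we have only the lower bound on $T_\varepsilon$ given by Theorem 3.1. Starts that are too wide, or far from the target, are not treated.

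## APPENDIX

### Proof of Theorem 3.1

Multiplying $f$ by a constant does not change the algorithm, so assume $f(\hat\theta)=1$. Changing $f$ outside a ball about $\hat\theta$ has no effect until a draw leaves that ball. First replace $f$ by $1$ outside the ball of radius $1/L$. Section 3.3 then applies, with $\omega\to0$.

After stage 1, the quantities $\rho$, $\Sigma/\varepsilon^2$ and $\varepsilon^2\Sigma^{-1}$ are bounded in probability. By the proof of Lemma 3.3(i), a regular state is reached in $O_P(1)$ stages. The same bounds hold there, and all draws so far are within $O_P(\varepsilon)$ of $\hat\theta$. Count excursions from this state.

**i. The number of excursions.** A draw in an excursion has weight $w\ge c|\Sigma_0/t_D|^{1/2}\ge cW_0t_D^{-p/2}$. Both $w|\theta-\mu_D|^2$ and $W_0|\mu_0-\mu_D|^2$ are at most $\mathrm{tr}\,Q_D$. By (11),

$$|\theta-\mu_0|\le Ct_D^C\|\Sigma_0\|^{1/2}.\tag{12}$$

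By Lemma 3.3(iii), the largest value of $\log t_D$ in $O(L)$ excursions is $O_P(\log L)$.

Apply Lemma 3.7 to each coordinate vector. Uniformly for $j=O(L)$,

$$\tfrac12\log\|\Sigma_{(j)}\|=-L+\chi j+o_P(L).$$

Fix $0<\eta<1$ and put $N=\lfloor(1-\eta)L/\chi\rfloor$. By (12), with probability tending to one, all draws in the first $N$ excursions lie within $1/L$ of $\hat\theta$, and

$$\|\Sigma_{(N)}\|^{1/2}\ge\exp(-2\eta L).\tag{13}$$

On this event these are also excursions of the original process.

**ii. Their total length.** If $\alpha>1$, Lemma 3.7 shows that $\sum_{j\le N}D_j/N$ converges in probability to a positive constant. If $\alpha\le1$, put $\bar h=\int h\,d\pi$. Lemma 3.4 gives the uniform bound $P(D>x)\le Cx^{-\alpha}$ from regular starts.

For $\alpha=1$, truncate at $x=N\log N$. The truncation has an effect with probability $O(1/\log N)$. By Lemma 3.6, the conditional mean of $D_j\wedge x$ is $(h(\rho_{(j-1)})+o(1))\log N$. The conditional variances sum to $O(Nx)=o(x^2)$. Lemma 3.7 gives $\sum_{j\le N}D_j/x\to\bar h$ in probability.

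For $\alpha<1$, we use conditional transforms, a standard approach to dependent sums (compare Durrett and Resnick, 1978). Let $\phi_j$ be the conditional mean of $\exp(-\lambda D_j/N^{1/\alpha})$ given the past. Lemma 3.6 and the uniform tail bound give

$$1-\phi_j=\{\Gamma(1-\alpha)\lambda^\alpha h(\rho_{(j-1)})+o(1)\}/N$$

uniformly. By Lemma 3.7, $\prod_{j\le N}\phi_j$ tends in probability to $\exp\{-\Gamma(1-\alpha)\bar h\lambda^\alpha\}$. The product is bounded away from zero, and

$$E\Big[\exp\Big(-\lambda N^{-1/\alpha}\sum_{j\le N}D_j\Big)\Big/\prod_{j\le N}\phi_j\Big]=1.$$

Hence $N^{-1/\alpha}\sum_{j\le N}D_j\Rightarrow\{\Gamma(1-\alpha)\bar h\}^{1/\alpha}S_\alpha$.

**iii. The remaining time.** Continue from the state after excursion $N$, now replacing $f$ by $1$ only outside the ball of radius $\delta$. For small $\delta$, Lemma 3.7 applies with $\epsilon_0(\omega)<\chi/4$. By (13), after $N'=\lceil6\eta L/\chi\rceil$ further excursions we have $\|\Sigma\|>\delta^2$ with probability tending to one. Escape has then occurred.

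These excursions take $O_P(H_\alpha(N'))$ stages, with a bound uniform in $\eta$. For $\alpha>1$ this follows from $ED\le C$. For $\alpha\le1$ it follows by truncating at $H_\alpha(N')$ and using $P(D>x)\le Cx^{-\alpha}$. The ratio $H_\alpha(N')/H_\alpha(L)$ has a limit that tends to zero with $\eta$.

Letting $\eta\downarrow0$ proves the theorem. All the limiting constants were defined by the flat chain, so $c_*$ depends only on $p,\nu,c_0,b$. □

### Proof of Theorem 3.2

We prove the following claim. Given $\eta>0$, there are $\rho_*$ and $C_\eta$ such that, from any regular state with $W\ge\exp(-L')$, $L'\ge2$, recovery takes at most $C_\eta H_{\alpha'}(L')$ further stages with probability at least $1-\eta$. If $p\ge2$ and $\nu\ge p+3$, then $\alpha'$ can be replaced by $\alpha$.

**i. Terminal states.** In this step constants do not depend on $\rho_*$. Start from a terminal state. Since $K$ contains a ball and $\ell<r_*$, we have $\Sigma_0\ge cI$, and hence $W_0\ge c\rho_*$.

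Let $M_f=\int(1,\theta')'(1,\theta')f(\theta)\,d\theta$. For some $c_1>0$, we have $M_0\ge c_1W_0I$ and $M_f\ge c_1I$. The process $M_k-M_0-kbM_f$ is a martingale. Stop it when its norm first exceeds $c_1(W_0+k)/2$. Before that time,

$$M_k\ge\tfrac12c_1(W_0+k)I,\qquad W_k\le C(W_0+k).$$

So $\Sigma_k\ge cI$, and the next weights are bounded by a constant. Kolmogorov's inequality on dyadic blocks shows that stopping occurs with probability at most $C/W_0$. Choose $\rho_*$ to make this less than $\eta/4$.

The same inequality applies to the stopped, centered sums of $w$, $w\theta$, $w\theta\theta'$ and $w\varphi$. Their new terms have bounded increments, and their old terms are $O(W_0)$. Thus recovery takes at most $C_\eta(1+W_0)$ stages with probability at least $1-\eta/2$.

**ii. The number of excursions.** In regular states, $W=\rho|\Sigma|^{1/2}$ is at most a constant $\bar W$. By Lemma 3.1(i), a stage from a regular state multiplies $W$ by at least $1+c$ with probability at least $c$.

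Let $N$ be the number of excursions before the first terminal state is reached, and let $W_{(j)}$, $0\le j<N$, be their initial masses. The nondecreasing processes $\log\min(W,2\bar W)$ and $\min(W,2\bar W)^{s_1}$ have conditional mean increments at least $c$ and $cW_{(j)}^{s_1}$ over each excursion. Hence

$$EN\le CL',\qquad E\sum_{j<N}W_{(j)}^{s_1}\le C.$$

By Lemma 3.3(iii), the terminal mass exceeds $v$ with probability at most $Cv^{-s_1}$.

**iii. Their total length.** Sums below run over all stages of these excursions. The total length is $\sum R_k\cdot R_k^{-1}$, and Lemma 3.3(i) gives $E\sum R_k\le CL'$. When the terminal mass is at most $v$, (5) shows that stages with $r=\ell$ contribute at most $Cv\sum R_k$.

Take $y=(vL')^{1/\kappa}$, with $v$ large. By Lemma 3.3(ii), the probability that some excursion has $J\le D$ is at most $C/v$. On the complementary event, for $\zeta=\beta$ or $\beta'$, the sum $\sum\rho_k^\zeta R_k$ is bounded by a variable with mean at most

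$$CL'(1+I_\zeta(y))\le C_vH_{\kappa/\zeta}(L').\tag{14}$$

Since $\kappa/\beta'=\alpha'$, (5), (14) and Markov's inequality prove the first part of the claim.

**iv. The sharp bound.** Let $p\ge2$ and $\nu\ge p+3$, so that $\alpha<1$. We show that, for suitable $s_1,s_2,s_3$,

$$1/R\le C(\rho^\beta+\Psi^{1/\alpha})\quad\text{whenever }r<\ell.\tag{15}$$

This is trivial for $r<2$, so suppose $r\ge2$.

Let $\sigma_i$ be the singular values of $\Sigma_0^{-1/2}\Sigma^{1/2}$, where $0$ marks the start of the current excursion. Each is at least $t^{-1/2}$. By Lemma 3.1(i) and (8), $\mathcal K$ contains a ball of radius $c$ and an ellipsoid with semi-axes $cd/\sigma_i$, both centered in the unit ball. By convexity it contains their Minkowski average. With $u_i=\max(1,d/\sigma_i)$, this gives

$$V(r)\ge c\prod_i\min(r,u_i).$$

Let $j$ be the number of indices with $u_i<r$, and let $U\ge1$ be the product of those $u_i$. By (5), $1/R\le Cr^{\nu+j}/U$. For $j=0$ this is $C\rho^\beta$. For $j\ge1$, use

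$$\rho=\rho_0t\Big/\prod_i\sigma_i\le\rho_*\,t^{1+(p-j)/2}d^{-j}U$$

and $(\nu+j)/(m+2)<1$ to obtain

$$R^{-\alpha}\le C\big(t^{1+(p-j)/2}d^{-j}\big)^{(\nu+j)/\gamma}.$$

We want the right side to be at most $Ct^{s_1}d^{-s_2}$ for $t^{-1/2}\le d\le1$. Logarithms are linear in $\log d$, so only the endpoints need checking. Since $s_1$ and $s_2$ can be taken arbitrarily close to $\nu/m$ and $1$, it suffices that

$$\frac{(p+2-j)(\nu+j)}{2\gamma}<\frac\nu m,\qquad\frac{(p+2)(\nu+j)}{2\gamma}<\frac\nu m+\frac12.$$

The first inequality is equivalent to $j(\nu-p-2+j)>2\nu/m$, whose left side is at least $2$. The left side of the second is at most $1+1/\gamma$. The second therefore follows from $1/\gamma+p/m<1/2$, which holds because $\gamma>m\ge2p+3$. Taking $s_3$ small proves (15).

By Lemma 3.3(iii), with probability at least $1-C/v$, all values of $\Psi$ in the $N$ excursions are at most $vL'$. On that event,

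$$\sum\Psi_k^{1/\alpha}R_k\le(vL')^{1/\alpha-1}\sum\Psi_kR_k,$$

and the last sum has mean at most $CL'$. Together with (14) for $\zeta=\beta$, this completes the claim.

**v. Conclusion.** As in the proof of Theorem 3.1, the process reaches a regular state in $O_P(1)$ stages, with $\log(1/W)=pL+O_P(1)$. The claim gives a), and the upper bound in b) for $p\ge2$. If $p=1$, then $\alpha'=\alpha$, so a) gives that upper bound too. The lower bound follows from $T_\varepsilon\ge\tau_\varepsilon-1$ and Theorem 3.1.

For c), fix the failure probability in the claim, and use its $\rho_*$ in the proof of Theorem 3.1. When $p=1$, (13) gives

$$W=\rho\,\Sigma^{1/2}\ge\rho_{\min}\exp(-2\eta L)$$

at a regular state reached before escape. Here $\eta$ is the free parameter in (13). Apply the claim with $L'=3\eta L$, and let $\eta\downarrow0$. Since the failure probability was arbitrary, $(T_\varepsilon-\tau_\varepsilon)/H_\alpha(L)\to0$ in probability. □

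### Proof of Proposition 2.1

As before, we may assume $1/2\le f\le3/2$ everywhere. Take $b\ge p+1$, and rotate the draws as in section 3.3. For the unpooled scheme, $e'\Sigma^+e/e'\Sigma e$ is the weighted variance of the first coordinates $z_{i1}$. Let $U$ and $U'$ be their maximum and minimum. Retaining just these two draws in the pairwise formula for the variance gives

$$\frac{e'\Sigma^+e}{e'\Sigma e}\ge c\,\frac{\langle U\rangle^m\langle U'\rangle^m(U-U')^2}{(\sum_i1/g(z_i))^2}.\tag{16}$$

Constants in this proof do not depend on $b$.

Each $z_{i1}$ has a scaled $t_\nu$ law. Hence $E\log\langle U\rangle$, $E\log\langle U'\rangle$ and $E\log(U-U')$ are each at least $\nu^{-1}\log b-C$. For the last, $U-U'\ge|z_{11}-z_{21}|$ controls the negative part of the logarithm.

With $s=\nu/(m+1/2)<1$, we have $Eg(z_1)^{-s}<\infty$. Jensen's inequality and subadditivity give

$$E\log\sum_i1/g(z_i)\le s^{-1}\log b+C.$$

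The logarithm of the right side of (16) therefore has mean at least $\nu^{-1}\log b-C$, which is positive for large $b$. These lower bounds are independent and identically distributed over stages. By the strong law, $\log e'\Sigma_ke$ rises from $-2L+O_P(1)$ above $2\log\delta$ within $O_P(L)$ stages. Escape has then occurred. □
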